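\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Pricing Scheme}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Dynamic pricing at a cubic rate]{Dynamic pricing under nested logit demand at a cubic rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{dynamic pricing, nested logit, total expected revenue function, acceleration, cutting planes, lower bounds}
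\subjclass[2020]{90C25, 90C60, 91B24}

\begin{document}

\begin{abstract}
An online marketplace has to find clearing prices for many products within few trading periods. For nested logit consumers and suppliers with quantity adjustment costs, M\"uller, Nesterov and Shikhman achieved this at the rate $\mathcal{O}(1/t^2)$. We clear the same market at the rate $\mathcal{O}((\ln\ln t)^3/t^3)$. Our constant is of the order of theirs, except that each supplier is weighted by the dimension of its capacity set, truncated at the horizon. The pricing scheme is deterministic and observes only the aggregate excess supply. The only market parameter it needs is a bound $R$ on the distance to an equilibrium. The cubic rate sets in after about $(R/\beta)^{2/3}$ periods, where $\beta$ is the smallest nest parameter. We prove that both exponents, $3$ and $2/3$, are optimal for such schemes. Without adjustment costs, the same scheme converges at the rate $\mathcal{O}(\ln\ln t/t)$.
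\end{abstract}

\maketitle

\section{Introduction}

The operator of an online marketplace learns about demand and supply by posting prices and watching the response. Every such observation takes a trading period, and there are usually far more products than periods. The quality of a {\it dynamic pricing} scheme therefore depends on how close it comes to an equilibrium before the products could be examined one by one.

M\"uller, Nesterov and Shikhman \cite{mns} studied this question for consumers with nested logit demand and suppliers with quantity adjustment costs. They characterized equilibrium prices $p^\star$ as minimizers of a convex {\it total expected revenue function} $TER$. After $t$ periods, their accelerated scheme has an error in $TER$ of order
\begin{equation}\label{eq:old}
\mathcal{L}\cdot\frac{R^2}{t^2},\qquad\text{where}\quad
\mathcal{L}=\sum_{j=1}^J\frac{\N_j}{\beta_j}+\sum_{k=1}^K\frac1{\Gamma_k}.
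\end{equation}
Here $R$ bounds the Euclidean distance from the initial price to $p^\star$, there are $\N_j$ consumers of type $j$ with smallest nest parameter $\beta_j$, and $\Gamma_k$ is the adjustment cost parameter of supplier $k$. The rate \eqref{eq:old} is the best one for general smooth convex functions in high dimension.

We show that the market admits a {\it cubic rate}. Let $d_k$ be the dimension of the capacity set of supplier $k$. In $\mathcal{O}(T\ln\ln T)$ periods our scheme reaches an error of order
\begin{equation}\label{eq:new}
\left(\sum_{j=1}^J\frac{\N_j}{\beta_j}+\sum_{k=1}^K\frac{\min\{d_k,T\}}{\Gamma_k}\right)\frac{R^2}{T^3},
\end{equation}
up to a remainder which decays faster than every power of $T$, see Theorem~\ref{thm:main}. The consumers' part of \eqref{eq:old} is thus divided by $T$ in every market. The part of supplier $k$ is divided by $T/d_k$ once $T>d_k$. For suppliers with one product each, \eqref{eq:new} is just $\mathcal{L}R^2/T^3$. The bound holds when $T$ exceeds $(R/\beta)^{2/3}$ by a polylogarithmic factor, where $\beta=\min_j\beta_j$. Theorems~\ref{thm:low1} and~\ref{thm:low2} show that deterministic schemes can improve neither the suppliers' term in \eqref{eq:new} nor the exponent $2/3$. As in \cite{mns}, we count trading periods. The computations between two periods are much heavier than a gradient step.

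We now compare this with {\it earlier pricing schemes}. For fully rational participants, the rate $\mathcal{O}(1/\sqrt t)$ was obtained in \cite{ns}. Stochastic schemes for the model of \cite{mns} are given in \cite{pdog}. They observe one participant at a time, allow $\Gamma_k=0$, and converge at the rate $\mathcal{O}(1/\sqrt t)$. Accelerated price adjustment in Fisher markets \cite{cjs} has the same exponent as \eqref{eq:old}. Cutting plane methods \cite{ny,plw} converge linearly, but their guarantees require at least as many periods as there are products.

In {\it convex optimization}, rates beyond $1/t^2$ are known under other hypotheses. For quadratic problems whose Hessian has bounded trace, the square root in the complexity becomes a cube root \cite{liu}. Faster rates over $\ell_p$-balls with $p<2$ are derived in \cite{log}. The exponent $2/3$ occurs for ball optimization oracles \cite{ball} and for matrix games with access to matrix-vector products \cite{kos}. These results do not cover our market. The function $TER$ need not be twice differentiable, distances are Euclidean, and the curvature of the demand moves from product to product as prices change. To our knowledge, \eqref{eq:new} is new.

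Our scheme uses several {\it known ideas}. It is a method of centers of gravity \cite{ny}, with centers defined through a Gaussian version of the entropic barrier \cite{be}. Searching the segment between the best point and a center comes from geometric descent \cite{bls,bl}. Tying an iterate to dyadically spaced predecessors was suggested by the multi-point method of \cite{kos}. Our contribution is to bound the number of cuts by the length of the path of excess supplies, in a metric chosen only after the run. For nested logit demand, this metric turns out to have a small trace.

We use the following notation. Vectors $x\in\R^n$ have components $x^{(i)}$, and $e_n$ is the vector of ones. Inequalities and square roots of vectors are taken componentwise. The probability simplex in $\R^n$ is $\triangle$, and $x_+=\max\{x,0\}$. For a positive semidefinite matrix $M$ we put $\|w\|_M=\ip{Mw}{w}^{1/2}$. Its Ky Fan norm $\|M\|_{(T)}$ is the sum of its $T$ largest eigenvalues, or of all of them if $T\ge n$. This norm is subadditive, and it is at most $\tr M$ and at most $T\lambda_{\max}(M)$.

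\section{Discrete choice model}

A consumer picks one of $n$ alternatives, which are partitioned into nests $N_1,\dots,N_L$ with parameters $0<\mu_\ell\le1$. In the nested logit model, deterministic utilities $v\in\R^n$ yield the expected maximum utility
\[
E(v)=\ln\sum_{\ell=1}^L\Big(\sum_{i\in N_\ell}e^{v^{(i)}/\mu_\ell}\Big)^{\mu_\ell}.
\]
It is known \cite{fmps,mns} that $E(v)=\max_{q\in\triangle}\{\ip qv-E^\star(q)\}$, where
\[
E^\star(q)=\sum_{\ell=1}^L\mu_\ell\sum_{i\in N_\ell}q^{(i)}\ln q^{(i)}
+\sum_{\ell=1}^L(1-\mu_\ell)\Big(\sum_{i\in N_\ell}q^{(i)}\Big)\ln\Big(\sum_{i\in N_\ell}q^{(i)}\Big).
\]
The maximum is attained at the vector of choice probabilities $\nabla E(v)>0$.

The analysis in \cite{mns} rests on the strong convexity of $E^\star$ in the norm $\|\cdot\|_1$. We use the Hellinger distance instead. It retains the information that products with small market shares respond weakly to prices.

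\begin{lemma}[Loss of a consumer]\label{lem:hell}
Let $\beta=\min_\ell\mu_\ell$ and $\bar q=\nabla E(v)$. Then, for all $q\in\triangle$,
\[
E(v)-\ip qv+E^\star(q)\ \ge\ \beta\,\|\sqrt q-\sqrt{\bar q}\|_2^2 .
\]
\end{lemma}

\begin{proof}
Since the maximizer $\bar q$ is positive, $v-\nabla E^\star(\bar q)$ is a multiple of $e_n$. Hence the left-hand side equals $E^\star(q)-E^\star(\bar q)-\ip{\nabla E^\star(\bar q)}{q-\bar q}$. The function $E^\star(q)-\beta\sum_iq^{(i)}\ln q^{(i)}$ is convex, because $\beta\le\mu_\ell\le1$. So the left-hand side is at least $\beta\sum_iq^{(i)}\ln(q^{(i)}/\bar q^{(i)})$. Finally, $\ln x\ge2(1-x^{-1/2})$ gives
\[
\sum_iq^{(i)}\ln\frac{q^{(i)}}{\bar q^{(i)}}\ge2-2\sum_i\sqrt{q^{(i)}\bar q^{(i)}}=\|\sqrt q-\sqrt{\bar q}\|_2^2.\qedhere
\]
\end{proof}

\section{Pricing Problem}

\subsection{Demand}
There are $n$ products with prices $p\in\R^n_+$, and $\N_j>0$ consumers of type $j=1,\dots,J$. Each type has its own nests, nest parameters and deterministic utilities $a_j-p$. We write $E_j(p)$ for its surplus, $E_j^\star$ for its function $E^\star$, and $\beta_j$ for its smallest nest parameter. From now on, $\beta=\min_j\beta_j$.

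\subsection{Supply}
Supplier $k=1,\dots,K$ has a nonempty closed convex capacity set $\mathcal{Y}_k\subset\R^n$. Its costs and its profit are
\[
c_k(y)=\hat c_k(y)+\Gamma_k\|y-\hat y_k\|_2^2,\qquad
\pi_k(p)=\max_{y\in\mathcal{Y}_k}\{\ip py-c_k(y)\},
\]
where $\hat c_k:\R^n\to\R$ is convex. In \cite{mns} all $\Gamma_k$ are positive. We also admit $\Gamma_k=0$ if $\mathcal{Y}_k$ is bounded.

Let $P_k$ be the orthogonal projector onto the span of $\mathcal{Y}_k-\mathcal{Y}_k$, let $d_k$ be its rank, and let $D_k\in[0,\infty]$ be the Euclidean diameter of $\mathcal{Y}_k$. A supplier who offers $d$ products has $d_k\le d$. So does a supplier who runs $d$ activities, each of which delivers arbitrarily many products in fixed proportions.

\subsection{Market clearing}
The total expected revenue is
\[
TER(p)=\sum_{k=1}^K\pi_k(p)+\sum_{j=1}^J\N_jE_j(p).
\]
We keep the productivity condition of \cite{mns}: there are $\bar y_k\in\mathcal{Y}_k$ and $\bar q_j\in\triangle$ with $\sum_k\bar y_k>\sum_j\N_j\bar q_j$. Then $TER$ attains its minimum on $\R^n_+$, and the minimizers are the equilibrium prices \cite[Theorem 3.6]{mns}. For $\Gamma_k=0$ the same proof applies with subgradients. We fix a minimizer $p^\star$ and measure the error by
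\[
F(p)=TER(p)-TER(p^\star).
\]

\begin{definition}[Allocations and regret]
An allocation $\omega$ consists of vectors $y_k\in\mathcal{Y}_k$, $k=1,\dots,K$, and $x_j\in\triangle$, $j=1,\dots,J$. Its excess supply is $g(\omega)=\sum_ky_k-\sum_j\N_jx_j$. Its regret at the price $p$ is
\begin{align*}
\delta(p,\omega)={}&\sum_k\big(\pi_k(p)-\ip p{y_k}+c_k(y_k)\big)\\
&+\sum_j\N_j\big(E_j(p)-\ip{x_j}{a_j-p}+E_j^\star(x_j)\big).
\end{align*}
We call $\omega$ a response to $p$ if $\delta(p,\omega)=0$.
\end{definition}

The regret is nonnegative and convex in $\omega$, and
\begin{equation}\label{eq:shift}
\delta(p',\omega)=\delta(p,\omega)+F(p')-F(p)-\ip{g(\omega)}{p'-p}.
\end{equation}
In particular, the excess supply of a response to $p$ is a subgradient of $TER$ at $p$. We compare allocations by the pseudometric
\[
\rho(\omega,\omega')=\Big(\sum_k\Gamma_k\|y_k-y_k'\|_2^2+\sum_j\N_j\beta_j\big\|\sqrt{x_j}-\sqrt{x_j'}\big\|_2^2\Big)^{1/2}.
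\]

\begin{lemma}[Regret and distance]\label{lem:dist}
For every price $p$ and all allocations $\omega,\omega'$ we have $\rho(\omega,\omega')\le\sqrt{\delta(p,\omega)}+\sqrt{\delta(p,\omega')}$.
\end{lemma}

\begin{proof}
Let $\bar\omega$ be a response to $p$. The function $c_k-\ip p\cdot$ is $2\Gamma_k$-strongly convex, and $\bar y_k$ minimizes it on $\mathcal{Y}_k$. So the regret of supplier $k$ is at least $\Gamma_k\|y_k-\bar y_k\|_2^2$. Together with Lemma~\ref{lem:hell}, this gives $\rho(\omega,\bar\omega)^2\le\delta(p,\omega)$. The same holds for $\omega'$, and the triangle inequality applies.
\end{proof}

To treat $\Gamma_k>0$ and $\Gamma_k=0$ together, we fix positive weights $\gamma_k\ge\Gamma_k$, with $\gamma_k=\Gamma_k$ if $D_k=\infty$. They appear only in the analysis. We put
\[
A=\sum_k\frac{P_k}{\gamma_k},\qquad
\Theta_T=\sum_j\frac{\N_j}{\beta_j}+\|A\|_{(T)},\qquad
\Omega=\sum_{k:\,\gamma_k>\Gamma_k}(\gamma_k-\Gamma_k)D_k^2 .
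\]
In the setting of \cite{mns} one may take $\gamma_k=\Gamma_k$, so that $\Omega=0$. By subadditivity,
\begin{equation}\label{eq:kyfan}
\Theta_T\le\sum_j\frac{\N_j}{\beta_j}+\sum_k\frac{\min\{d_k,T\}}{\gamma_k}.
\end{equation}

\begin{lemma}[Variation of the excess supply]\label{lem:var}
Let the demands in $\omega$ and $\omega'$ satisfy $x_j,x_j'\le\hat x_j$ for all $j$, and let $H=4\sum_j\frac{\N_j}{\beta_j}\diag(\hat x_j)$. Then, for all $w\in\R^n$,
\[
\ip{g(\omega)-g(\omega')}{w}\le\big(\rho(\omega,\omega')+\sqrt\Omega\big)\,\|w\|_{A+H}.
\]
\end{lemma}

\begin{proof}
We have $\ip{y_k-y_k'}w\le\|y_k-y_k'\|_2\|P_kw\|_2$ and, componentwise, $|x_j-x_j'|\le2\sqrt{\hat x_j}\,|\sqrt{x_j}-\sqrt{x_j'}|$. We apply the Cauchy--Schwarz inequality with the weights $\gamma_k$ and $\N_j\beta_j$. Since $\sum_k(\gamma_k-\Gamma_k)\|y_k-y_k'\|_2^2\le\Omega$, it bounds the left-hand side by $(\rho(\omega,\omega')^2+\Omega)^{1/2}\|w\|_{A+H}$.
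\end{proof}

\section{Dynamics}

We first specify what the pricing agent knows.

\begin{assumption}\label{ass:info}
In each period the agent posts a price $p\in\R^n_+$ and observes the excess supply of a response to $p$. The agent knows a price $p_0\in\R^n_+$ and a number $R>0$ with $\|p_0-p^\star\|_2\le R$.
\end{assumption}

Values of $TER$ are never observed. All posted prices will lie in
\[
Q=\{p\in\R^n_+\mid\|p-p_0\|_2\le R\}.
\]
Let $G$ be the largest Euclidean norm of a subgradient of $TER$ at a point of $Q$. The agent need not know $G$. We have $F(p_0)\le GR$.

The scheme has two building blocks. The first one is a {\it search} from a price $b\in Q$ towards a price $z\in Q$, with an integer precision $m\ge1$. Put
\[
\bar m=64m+1,\qquad\theta_0=0,\qquad\theta_i=(65/64)^{\,i-\bar m}\quad(i=1,\dots,\bar m).
\]
Then $\theta_1\le2^{-m}$ and $\theta_{\bar m}=1$. Posting $b^i=b+\theta_i(z-b)$ produces a response $\omega^i$ and reveals the slope $\alpha_i=\ip{g(\omega^i)}{z-b}$. The search determines a price $u$ and an allocation $\omega$ as follows.
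\begin{itemize}
\item If $\alpha_0\ge0$, take $u=b$ and $\omega=\omega^0$.
\item Otherwise, if $\alpha_{\bar m}\le0$, take $u=z$ and $\omega=\omega^{\bar m}$.
\item Otherwise, find $i$ with $\alpha_i<0\le\alpha_{i+1}$ by bisection on the index. Take $u=b^i$ and $\omega=(1-\lambda)\omega^i+\lambda\omega^{i+1}$, where $\lambda=|\alpha_i|/(\alpha_{i+1}-\alpha_i)$.
\end{itemize}
This takes at most $3+\log_2\bar m$ periods. The agent does not see $\omega$, but can compute $g(\omega)$ from the observations.

\begin{lemma}[Search]\label{lem:search}
Let $\xi=2GR\,2^{-m}$. Then $F(u)\le F(b)$, and for each $p\in\{b,u,z\}$ we have $\ip{g(\omega)}{p-u}\ge0$ and
\[
\delta(p,\omega)\le F(p)-F(u)+\tfrac1{64}\big(F(b)-F(u)\big)+\xi .
\]
\end{lemma}

\begin{proof}
The inequalities $\ip{g(\omega)}{p-u}\ge0$ hold by construction; in the third case $g(\omega)$ is orthogonal to $z-b$. By \eqref{eq:shift}, it suffices to prove the regret bound for $p=u$. In the first two cases $\delta(u,\omega)=0$, and $F(u)\le F(b)$ by convexity. In the third case convexity gives $F(b)-F(u)\ge\theta_i|\alpha_i|\ge0$. Moreover, \eqref{eq:shift} yields
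\[
\delta(b^i,\omega^{i+1})+\delta(b^{i+1},\omega^i)=(\theta_{i+1}-\theta_i)(\alpha_{i+1}-\alpha_i).
\]
Hence $\delta(u,\omega)\le\lambda\,\delta(b^i,\omega^{i+1})\le(\theta_{i+1}-\theta_i)|\alpha_i|$. The last expression equals $\theta_i|\alpha_i|/64$ if $i\ge1$, and it is at most $\xi$ if $i=0$.
\end{proof}

The second building block is a {\it forecast} of the equilibrium price. It depends on an integer $\tau$. Let $\varphi$ be the density of the centered Gaussian distribution on $\R^n$ with covariance $\sigma^2I$, where $\sigma^2=10R^2/\tau$. For an open convex set $S$ which meets $Q$, consider the concave function
\[
\Psi_S(v)=\min_{p\in Q}\ip vp-\ln\int_Se^{\ip vp}\varphi(p-p_0)\,dp .
\]
Since $S$ contains a ball around a point of $Q$, we have $\Psi_S(v)\to-\infty$ as $\|v\|_2\to\infty$. So $\Psi_S$ has a maximizer.

\begin{definition}[Forecast]
Let $v$ maximize $\Psi_S$. The forecast for $S$ is the mean of the probability density on $S$ proportional to $e^{\ip vp}\varphi(p-p_0)$.
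\end{definition}

This mean is the gradient of the logarithm in $\Psi_S$. By optimality of $v$, it is a supergradient of $v\mapsto\min_{p\in Q}\ip vp$. Therefore every forecast lies in $Q$.

Each observation will exclude a half-space through the current forecast. To count these cuts, we need a small ball estimate of the type introduced in \cite{tal}. A direct proof is given in the Appendix.

\begin{lemma}[Short Gaussian paths]\label{lem:ball}
Let $(X_1,\dots,X_\tau)$ be a centered Gaussian vector, $X_0=0$ and $\eta>0$. If $\sum_{s=1}^\tau\mathbb{E}|X_s-X_{s-1}|\le\eta\tau/100$, then
\[
\mathbb{P}\big(\max\nolimits_s|X_s|<\eta\big)\ge\tfrac12e^{-\tau/15}.
\]
\end{lemma}

\begin{lemma}[Margin of the cuts]\label{lem:cuts}
Let $\tau\ge200$ and $S_0=\R^n$. For $s=1,\dots,\tau$, let $z_s$ be the forecast for $S_{s-1}$, let $g_s$ satisfy $\ip{g_s}{z_s-p^\star}\ge\eta>0$, and put
\[
S_s=\{p\in S_{s-1}\mid\ip{g_s}{p-z_s}<0\}.
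\]
Suppose that $\|g_1\|_2\le G$. Suppose also that a positive semidefinite matrix $M\ne0$ and numbers $r_s\ge0$ satisfy $\ip{g_{s+1}-g_s}w\le r_s\|w\|_M$ for all $w$ and all $1\le s<\tau$. Then
\begin{equation}\label{eq:margin}
\eta\le GR\,e^{-\tau/20}+\frac{2000\,R}{\tau^2}\sqrt{\|M\|_{(\tau)}}\ \sum_{s=1}^{\tau-1}r_s .
\end{equation}
\end{lemma}

\begin{proof}
All sets $S_s$ contain $p^\star$, so the forecasts exist. By Gr\"unbaum's inequality \cite[Lemma 5.12]{lv}, a half-space containing the mean of a log-concave density has probability at least $1/e$. For the maximizer $v$ which defines $z_s$, this gives
\[
\Psi_{S_s}(v)\ge\Psi_{S_{s-1}}(v)-\ln(1-1/e)\ge\max\Psi_{S_{s-1}}+0.45 .
\]
As $\Psi_{S_0}(0)=0$, we obtain $\max\Psi_{S_\tau}\ge0.45\,\tau$.

The set $V=\{w\mid|\ip{g_s}w|<\eta\text{ for all }s\}$ is symmetric, and $p^\star+V\subset S_\tau$. With $d=p^\star-p_0$ we have, for every $v$,
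\begin{align*}
\int_{S_\tau}e^{\ip vp}\varphi(p-p_0)\,dp
&\ge e^{\ip v{p^\star}-\|d\|_2^2/(2\sigma^2)}\int_Ve^{\ip{v-d/\sigma^2}w}\varphi(w)\,dw\\
&\ge e^{\ip v{p^\star}-\tau/20}\int_V\varphi(w)\,dw .
\end{align*}
The second step uses the symmetry of $V$ and $\cosh\ge1$. Since $p^\star\in Q$, it follows that $\max\Psi_{S_\tau}\le\tau/20-\ln\int_V\varphi$. Hence
\begin{equation}\label{eq:small}
\int_V\varphi(w)\,dw\le e^{-2\tau/5}.
\end{equation}

Assume that \eqref{eq:margin} fails. Put $\lambda=10\|M\|_{(\tau)}/\tau$, and let $M_0$ be the positive part of the symmetric matrix $M-\lambda I$. Fewer than $\tau$ eigenvalues of $M$ exceed $\lambda$, so $\tr M_0\le\|M\|_{(\tau)}=\lambda\tau/10$. The matrix
\[
B=I+\frac{M_0}\lambda+\frac{\sigma^2}{\eta^2}\,g_1g_1^\top
\]
satisfies $M\preceq\lambda B$. Because $\eta>GRe^{-\tau/20}$, we also have
\[
\ln\det B\le\frac{\tr M_0}\lambda+\ln\Big(1+\frac{\sigma^2G^2}{\eta^2}\Big)\le\frac\tau{10}+\ln\Big(1+\frac{10}\tau e^{\tau/10}\Big)\le\frac\tau5 .
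\]
Let $w$ be a centered Gaussian vector with covariance $\sigma^2B^{-1}$. Since $B\succeq I$, its density is at most $\sqrt{\det B}\,\varphi\le e^{\tau/10}\varphi$. Put $X_s=\ip{g_s}w$. The standard deviation of $X_1$ is $\sigma\|g_1\|_{B^{-1}}\le\eta\le\eta\tau/200$. That of $X_{s+1}-X_s$ is
\[
\sigma\|g_{s+1}-g_s\|_{B^{-1}}\le\sigma\sqrt\lambda\,r_s=\frac{10R}\tau\sqrt{\|M\|_{(\tau)}}\ r_s .
\]
The latter numbers sum to at most $\eta\tau/200$, because \eqref{eq:margin} fails. Lemma~\ref{lem:ball} now gives $\mathbb{P}(w\in V)\ge\frac12e^{-\tau/15}\ge e^{-\tau/10}$. Thus $\int_V\varphi\ge e^{-\tau/5}$, which contradicts \eqref{eq:small}.
\end{proof}

The forecasts do not involve $M$. We are therefore free to choose $M$ after all prices have been posted.

For an integer $s\ge1$, let $s^-$ be $s$ minus the largest power of two dividing $s$. In binary notation, this turns the last one of $s$ into a zero.

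\begin{tcolorbox}
\begin{algo}\label{algo}
A {\it round} of length $\tau$ starts from a price $b_0\in Q$ and from $S_0=\R^n$. For $s=1,\dots,\tau$:
\begin{itemize}
\item[1)] Compute the forecast $z_s$ for $S_{s-1}$.
\item[2)] Search from $b_{s-1}$ towards $z_s$. Call the resulting price $u_s$ and the resulting excess supply $g_s$.
\item[3)] Search from $u_s$ towards $b_{s^-}$. Call the resulting price $b_s$.
\item[4)] Set $S_s=\{p\in S_{s-1}\mid\ip{g_s}{p-z_s}<0\}$. If $s=\tau$ or $S_s\cap Q=\emptyset$, end the round with output $b_s$.
\end{itemize}
Given a horizon $T=2^h\ge2h^2$ with an integer $h\ge1$, use the precision $m=2h^2$. Let $T_0$ be the largest power of two not exceeding $T/m$. Run $m$ rounds of length $T_0$, and then rounds of lengths $2T_0,4T_0,\dots,T$. The first round starts from $p_0$, and every other round from the preceding output. Return the last output $\hat p$.
\end{algo}
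\end{tcolorbox}

Step 3 produces no cut. It prevents the demand from concentrating on many different products in the course of a round. We abbreviate
\[
\mathcal{R}(\tau)=\frac{\Theta_\tau R^2}{\tau^3}+\tau\,\Omega .
\]

\begin{lemma}[Progress of a round]\label{lem:round}
There is an absolute constant $C_0$ with the following property. If $\max\{200,20m\}\le\tau\le2^h$ and $\tau^{3/2}\ge C_0hR/\beta$, then the output $b^+$ of a round of length $\tau$ satisfies
\[
F(b^+)\le\tfrac1{16}F(b_0)+C_0\mathcal{R}(\tau)+\tau GR\,2^{-m}.
\]
\end{lemma}

\begin{proof}
Let $\omega_s$ and $\tilde\omega_s$ be the allocations of the searches in Steps 2 and 3, so that $g_s=g(\omega_s)$. By Lemma~\ref{lem:search}, $F(b_{s-1})\ge F(u_s)\ge F(b_s)\ge0$. Put
\[
\eta=F(b^+)-\tfrac1{64}F(b_0)-\xi .
\]
If $\eta\le0$, the claim holds. So let $\eta>0$. From Lemma~\ref{lem:search}, \eqref{eq:shift} and $\delta(p^\star,\omega_s)\ge0$ we get
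\[
\ip{g_s}{z_s-p^\star}\ge\ip{g_s}{u_s-p^\star}\ge F(u_s)-\delta(u_s,\omega_s)\ge\eta .
\]
Thus $p^\star$ is never cut off, and the round performs all $\tau$ steps.

\smallskip
{\it Length of the path.} Let $\Delta_s=F(b_{s-1})-F(b_s)+\xi$ and $\Delta=F(b_0)+\tau\xi$, so that $\sum_s\Delta_s\le\Delta$. Lemma~\ref{lem:search} gives
\begin{gather}
\delta(b_{s-1},\omega_s),\ \ \delta(u_s,\omega_s),\ \ \delta(u_s,\tilde\omega_s),\ \ \delta(b_s,\tilde\omega_s)\ \le\ 2\Delta_s,\label{eq:near}\\
\delta(b_{s^-},\tilde\omega_s)\le F(b_{s^-})-F(b_s)+\Delta_s\le2\sum_{s^-<r\le s}\Delta_r .\label{eq:far}
\end{gather}
We apply Lemma~\ref{lem:dist} to $\omega_s,\tilde\omega_s$ at the price $u_s$, and to $\tilde\omega_s,\omega_{s+1}$ at the price $b_s$. This yields $\rho(\omega_s,\omega_{s+1})\le3\sqrt{2\Delta_s}+\sqrt{2\Delta_{s+1}}$. By the Cauchy--Schwarz inequality, the numbers $r_s=\rho(\omega_s,\omega_{s+1})+\sqrt\Omega$ satisfy
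\begin{equation}\label{eq:length}
\sum_{s=1}^{\tau-1}r_s\le6\sqrt{\tau\Delta}+\tau\sqrt\Omega\le6\sqrt\tau\,\big(\sqrt\Delta+\sqrt{\mathcal{R}(\tau)}\big).
\end{equation}

\smallskip
{\it Envelope of the demands.} Here we use the chaining argument of Rademacher and Menshov. Let $\bar\omega_s$ be a response to $b_s$. Denote by $\mathcal{P}$ the list of the pairs $(\omega_s,\bar\omega_{s-1})$ for $1\le s\le\tau$ and $(\bar\omega_s,\bar\omega_{s^-})$ for $1\le s<\tau$. By Lemma~\ref{lem:dist}, \eqref{eq:near} and \eqref{eq:far}, we have $\rho(\omega_s,\bar\omega_{s-1})^2\le2\Delta_s$ and
\[
\rho(\bar\omega_s,\bar\omega_{s^-})^2\le\big(\rho(\bar\omega_s,\tilde\omega_s)+\rho(\tilde\omega_s,\bar\omega_{s^-})\big)^2\le8\sum_{s^-<r\le s}\Delta_r .
\]
The intervals $(s^-,s]$ with $s<\tau$ have at most $h$ different lengths, and intervals of equal length are disjoint. Consequently,
\begin{equation}\label{eq:pairs}
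\sum_{(\omega,\omega')\in\mathcal{P}}\rho(\omega,\omega')^2\le(8h+2)\Delta .
\end{equation}
The number $s-1$ has at most $h$ binary ones. So each $\omega_s$ is joined to $\bar\omega_0$ by a chain of at most $h+1$ different pairs from $\mathcal{P}$. Let $\hat x_j$ be the componentwise maximum of the demands of type $j$ in $\omega_1,\dots,\omega_\tau$, and let $\bar x_j$ be its demand in $\bar\omega_0$. Telescoping the square roots along these chains and squaring, we find, componentwise,
\[
\hat x_j\le2\bar x_j+2(h+1)\sum_{(\omega,\omega')\in\mathcal{P}}\Big(\sqrt{x_j}-\sqrt{x_j'}\Big)^2 .
\]
We multiply by $4\N_j/\beta_j$ and sum over types and products. Using $\bar x_j\in\triangle$, $1/\beta_j\le\beta_j/\beta^2$ and \eqref{eq:pairs}, we see that the matrix $H$ of Lemma~\ref{lem:var} satisfies
\begin{equation}\label{eq:trace}
\tr H\le8\sum_j\frac{\N_j}{\beta_j}+\frac{160\,h^2\Delta}{\beta^2}.
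\end{equation}

\smallskip
{\it Conclusion.} By Lemma~\ref{lem:var}, we may apply Lemma~\ref{lem:cuts} with $M=A+H$. Write $\mathcal{R}=\mathcal{R}(\tau)$ and $\vartheta=hR/(\beta\tau^{3/2})$. From $\|M\|_{(\tau)}\le\|A\|_{(\tau)}+\tr H$ and \eqref{eq:trace} we get
\[
R\,\tau^{-3/2}\sqrt{\|M\|_{(\tau)}}\le13\big(\sqrt{\mathcal{R}}+\vartheta\sqrt\Delta\big).
\]
Let $C_1=2000\cdot13\cdot6$ and $C_0=65C_1^2$. Then $\vartheta\le1/(64C_1)$, and \eqref{eq:margin} and \eqref{eq:length} give
\begin{align*}
\eta-GRe^{-\tau/20}&\le C_1\big(\sqrt{\mathcal{R}}+\vartheta\sqrt\Delta\big)\big(\sqrt\Delta+\sqrt{\mathcal{R}}\big)\\
&\le\frac\Delta{64}+2C_1\sqrt{\mathcal{R}\Delta}+C_1\mathcal{R}\le\frac\Delta{32}+C_0\mathcal{R}.
\end{align*}
We insert the definitions of $\eta$, $\Delta$ and $\xi$, and use $e^{-\tau/20}\le2^{-m}$. The result is
\[
F(b^+)\le\tfrac3{64}F(b_0)+C_0\mathcal{R}+\big(3+\tfrac\tau{16}\big)GR\,2^{-m},
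\]
which implies the claim.
\end{proof}

We can now prove the main result.

\begin{theorem}[Cubic rate]\label{thm:main}
There is an absolute constant $C$ with the following property. Let the horizon $T=2^h$ satisfy
\begin{equation}\label{eq:onset}
T\ge Ch^3\,(1+R/\beta)^{2/3}.
\end{equation}
Then Pricing Scheme~\ref{algo} takes at most $CT\ln\ln T$ periods, and for every admissible choice of the weights $\gamma_k$,
\begin{equation}\label{eq:general}
TER(\hat p)-TER(p^\star)\le C\Big(\frac{\Theta_TR^2}{T^3}+T\,\Omega\Big)+\frac{GR}{T^{\log_2T}} .
\end{equation}
In particular, if all $\Gamma_k$ are positive, then
\[
TER(\hat p)-TER(p^\star)\le C\left(\sum_{j=1}^J\frac{\N_j}{\beta_j}+\sum_{k=1}^K\frac{\min\{d_k,T\}}{\Gamma_k}\right)\frac{R^2}{T^3}+\frac{GR}{T^{\log_2T}} .
\]
\end{theorem}

\begin{proof}
The lengths of the rounds sum to at most $3T$. Each step makes two searches of at most $3+\log_2(128h^2+1)$ periods. This proves the bound on the number of periods.

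Every round has a length $\tau\ge T_0\ge T/(4h^2)$. If $C$ is large, then \eqref{eq:onset} forces $T$ to be so large that $T/(4h^2)\ge\max\{200,20m\}$. It also gives $\tau^{3/2}\ge(Ch/4)^{3/2}R/\beta\ge C_0hR/\beta$. So Lemma~\ref{lem:round} applies to all rounds.

Number the rounds backwards by $i=0,1,2,\dots$. Round $i$ has a length $\tau\in[2^{-i}T,T]$. Since $\Theta_\tau\le\Theta_T$, we have $\mathcal{R}(\tau)\le8^i\mathcal{R}(T)$. There are at least $m$ rounds, and $F(p_0)\le GR$. Therefore
\begin{align*}
F(\hat p)&\le16^{-m}GR+\sum_{i\ge0}16^{-i}\big(8^iC_0\mathcal{R}(T)+TGR\,2^{-m}\big)\\
&\le2C_0\mathcal{R}(T)+2TGR\,2^{-m}.
\end{align*}
As $2T\,2^{-m}\le2^{-h^2}=T^{-\log_2T}$, we obtain \eqref{eq:general}. The last claim follows from \eqref{eq:kyfan} with $\gamma_k=\Gamma_k$.
\end{proof}

The theorem has a simple economic reading. The modulus $\mathcal{L}$ in \eqref{eq:old} allows every participant to react strongly to every change of prices. But a consumer buys one unit, and so can be sensitive to only a few prices at a time. A supplier can move in only $d_k$ directions. A scheme with a fixed stepsize is slowed down by the sensitive directions in every period, whereas the cuts pay for each of them once per round.

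\begin{remark}[Short horizons]
Let all $\Gamma_k$ be positive and $\gamma_k=\Gamma_k$. Since $\hat x_j\le e_n$, we always have $\|A+H\|_{(\tau)}\le4\tau\mathcal{L}$. With this bound in place of \eqref{eq:trace}, the proofs go through with $\vartheta=0$ and with $\tau\mathcal{L}$ instead of $\Theta_\tau$. Hence, for all $T$ above an absolute constant, the error is at most $C\mathcal{L}R^2/T^2+GR\,T^{-\log_2T}$, whether or not \eqref{eq:onset} holds. \qed
\end{remark}

\begin{remark}[Unknown distance]
A search never increases $TER$, even if $R$ is too small. Moreover, the proof of Theorem~\ref{thm:main} allows the first round to start from any price in $Q$ which is no worse than $p_0$. So the agent may guess $R_0>0$ and run the scheme with the radii $2^iR_0$ and horizons of order $T/i^2$, $i=1,2,\dots$, as long as these exceed $C$. Each run starts from the preceding output. This still takes $\mathcal{O}(T\ln\ln T)$ periods. The final price inherits the guarantee of every run whose radius is at least $\|p_0-p^\star\|_2$ and whose horizon satisfies \eqref{eq:onset}. \qed
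\end{remark}

The scheme does not use the parameters $\Gamma_k$, and it remains effective when they vanish. For $d_k\ll T$, the next bound improves on the rate $\mathcal{O}(1/\sqrt t)$ of the subgradient schemes in \cite{ns,pdog}.

\begin{corollary}[Small or no adjustment costs]\label{cor:zero}
Let $\Gamma_k\ge0$ and $\bar d_k=\min\{d_k,T\}$. Under \eqref{eq:onset}, the error $TER(\hat p)-TER(p^\star)$ is at most
\[
\frac{CR^2}{T^3}\sum_j\frac{\N_j}{\beta_j}
+2C\sum_{k:\,d_k\ge1}\min\left\{\frac{\bar d_kR^2}{\Gamma_kT^3},\ \frac{\sqrt{\bar d_k}\,D_kR}T\right\}+\frac{GR}{T^{\log_2T}} .
\]
\end{corollary}

\begin{proof}
Suppliers with $d_k=0$ contribute neither to $A$ nor to $\Omega$. For the others, take $\gamma_k=\max\{\Gamma_k,\sqrt{\bar d_k}\,R/(D_kT^2)\}$. Then $\bar d_kR^2/(\gamma_kT^3)$ equals the displayed minimum, and the contribution of supplier $k$ to $T\Omega$ does not exceed it. Now apply \eqref{eq:general} and \eqref{eq:kyfan}.
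\end{proof}

We close with two lower bounds, both proved in the Appendix. They concern deterministic schemes which post $t$ prices and then return a price $\hat p$. The markets in question satisfy all assumptions of \cite{mns} and Assumption~\ref{ass:info}, and $\Theta_t$ refers to $\gamma_k=\Gamma_k$.

\begin{theorem}[Optimality of the rate]\label{thm:low1}
Let $\Gamma,R>0$, and let $K,d,t$ be positive integers with $Kd>t$. For every deterministic scheme there is a market with $2t+2$ products in which
\[
TER(\hat p)-TER(p^\star)\ge\frac{K\min\{d,t\}}{\Gamma}\cdot\frac{R^2}{200\,(t+1)^3}.
\]
It has $K$ suppliers with $d_k\le d$ and $\Gamma_k=\Gamma$, one further supplier and one consumer, and $\Theta_t\le2+K\min\{d,t\}/\Gamma$. The bound holds even if the scheme observes each participant separately.
\end{theorem}

For $K\min\{d,t\}\ge\Gamma$, this error is of order at least $\Theta_tR^2/t^3$. So the main term in Theorem~\ref{thm:main} is optimal, up to the factor $\ln\ln T$ in the number of periods. In particular, the weights $\min\{d_k,T\}$ cannot be removed.

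\begin{theorem}[Optimality of the onset]\label{thm:low2}
Let $t\ge7$, $0<\beta\le1$, $n=2t+2$, $\Lambda=\ln(2n^6)$ and $R=2\beta\Lambda(t+1)^{3/2}$. For every deterministic scheme which observes only the excess supply, there is a market with $n$ products, smallest nest parameter $\beta$ and $G\le4$, in which
\[
TER(\hat p)-TER(p^\star)\ge\frac R{8\sqrt{t+1}}\ge\frac{\Theta_tR^2}{32\,\Lambda\,(t+1)^2}.
\]
\end{theorem}

Here $t$ equals $(R/\beta)^{2/3}$ up to a logarithmic factor, and the cubic bound fails by a factor of order $t/\ln t$. Hence the exponent $2/3$ in \eqref{eq:onset} cannot be lowered.

\section{Conclusion}

The rate $1/t^2$ is optimal if one knows only that the total expected revenue is smooth and convex. For a nested logit market, the largest curvature can be replaced by the average $\Theta_T/T$ once the horizon is beyond roughly $(R/\beta)^{2/3}$. This gives the cubic rate. Several questions remain open. We do not know whether the factor $\ln\ln T$ is necessary, or whether Corollary~\ref{cor:zero} is sharp for $\Gamma_k=0$. Our lower bounds treat deterministic schemes, and they do not show that the consumers' term in \eqref{eq:new} is optimal on its own. Finally, the absolute constants are large, and the forecasts are means of truncated Gaussian distributions, whose computation we have not analyzed. A scheme with the same rate and cheap updates would be of practical interest.

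\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
For $u\in[0,1)$ put $Z_s=\lfloor X_s/(2\eta)+u\rfloor$, so that $Z_0=0$. For real $a,b$ we have $\int_0^1|\lfloor a+u\rfloor-\lfloor b+u\rfloor|\,du=|a-b|$. So we can fix $u$ with $\mathbb{E}\sum_s|Z_s-Z_{s-1}|\le\tau/200$. By Markov's inequality, $\sum_s|Z_s-Z_{s-1}|\le\tau/100$ with probability at least $1/2$. The number of integer sequences with this property is at most
\[
100^{\tau/100}\sum_{k\in\mathbb{Z}^\tau}100^{-\|k\|_1}=\Big(100^{1/100}\cdot\frac{101}{99}\Big)^\tau\le e^{\tau/15}.
\]
One of them therefore has probability at least $\frac12e^{-\tau/15}$. With at least this probability, $(X_1,\dots,X_\tau)$ lies in a fixed translate of $[-\eta,\eta]^\tau$. By Anderson's inequality \cite{and}, a centered Gaussian measure gives a symmetric convex set at least as much mass as any of its translates. It remains to note that $\mathbb{P}(|X_s|=\eta)=0$.
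\end{proof}

In the next two proofs we describe suppliers by their profits. Let $\pi$ be convex with a $\frac1{2\Gamma}$-Lipschitz gradient. Suppose that $\pi$ is either quadratic with a Hessian of rank $d$, or strongly convex. Then the domain $\mathcal{Y}$ of the conjugate $\pi^\star$ is an affine space of dimension $d$ or $n$, respectively, and $\pi^\star-\Gamma\|\cdot\|_2^2$ is convex on $\mathcal{Y}$. Composing the latter function with the projection onto $\mathcal{Y}$ gives a convex function $\hat c:\R^n\to\R$. Thus $\pi$ is the profit of a supplier with the data $\mathcal{Y}$, $\hat c$, $\Gamma$ and $\hat y=0$. If one supplier has $\mathcal{Y}=\R^n$, the productivity condition holds.

Both proofs use resisting oracles \cite{ny}. The first adapts Nesterov's quadratic chain \cite{nes}, and the second a locally smoothed maximum as in \cite{gn}. We put $r=t+1$ and $n=2r$. The posted prices are $p_1,\dots,p_t$, and $p_r=\hat p$.

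\begin{proof}[Proof of Theorem~\ref{thm:low1}]
Let $p_0=Re_n$. For orthonormal vectors $v_1,\dots,v_r$, to be chosen below, put $w_i(p)=\ip{v_i}{p-p_0}$ and $w_0(p)=R/(2\sqrt r)$. Let $d'=\min\{d,r\}$, so that $Kd'\ge r$. Deal out the indices $1,\dots,r$ cyclically, giving supplier $k$ a set $I_k$ of $d'$ consecutive ones. Every index is used at least $\lfloor Kd'/r\rfloor\ge Kd'/(2r)$ times. The profits
\[
\pi_k(p)=\frac1{16\Gamma}\sum_{i\in I_k}\big(w_i(p)-w_{i-1}(p)\big)^2
\]
have Hessians of rank $d'$ and of norm at most $1/(2\Gamma)$. Let $f=\sum_{k=1}^K\pi_k$.

The further supplier has the profit $p^{(1)}+\kappa\|p-p_0\|_2^2$ and the parameter $1/(4\kappa)$, where
\[
0<\kappa\le\min\Big\{\frac1{4n},\ \frac{Kd'}{400\,\Gamma r^3}\Big\}.
\]
The consumer has one nest with parameter $1$ and the utilities $(a,0,\dots,0)$. The bound on $\Theta_t$ follows from \eqref{eq:kyfan}. The surplus is $a-p^{(1)}+\chi(p)$, where
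\[
\chi(p)=\ln\Big(1+\sum_{i\ge2}e^{p^{(1)}-p^{(i)}-a}\Big)\ge0 .
\]
We take $a$ so large that $\chi\le\kappa R^2/2$ on $Q$. Then
\[
TER(p)=a+f(p)+\kappa\|p-p_0\|_2^2+\chi(p).
\]
The price $p_0+\frac R{2\sqrt r}\sum_iv_i$ lies in $Q$, at distance $R/2$ from $p_0$, and $f$ vanishes there. Hence $TER(p^\star)\le a+\kappa R^2$, which also shows $\|p^\star-p_0\|_2\le R$.

When $p_s$ is announced, $s=1,\dots,r$, we choose $v_s$ orthogonal to $v_1,\dots,v_{s-1}$ and to $p_1-p_0,\dots,p_s-p_0$. This is possible since $n=2r$. Then $w_i(p_s)=0$ for all $i\ge s$. So the response of every participant to $p_s$ depends on $v_1,\dots,v_s$ only, and the construction is consistent. From $w_r(p_r)=0$ and the Cauchy--Schwarz inequality,
\[
f(p_r)\ge\frac{Kd'}{2r}\cdot\frac1{16\Gamma}\cdot\frac1r\cdot\frac{R^2}{4r}=\frac{Kd'R^2}{128\,\Gamma r^3}.
\]
Therefore $F(p_r)\ge f(p_r)-\kappa R^2\ge Kd'R^2/(200\,\Gamma r^3)$.
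\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low2}]
Let $\zeta=n^{-6}=2e^{-\Lambda}$, and define
\[
\psi(q)=\sum_i(q^{(i)}+\zeta)\ln(q^{(i)}+\zeta),\qquad
\Phi(v)=\max_{q\in\triangle}\{\ip qv-\psi(q)\}.
\]
As $\psi$ is strongly convex on $\triangle$, the gradient of $\Phi$ is Lipschitz. Its components are $(\nu_i-\zeta)_+$, where $\nu_i=e^{v^{(i)}-\theta}$ and $\theta$ is the unique number for which these components sum to one. In particular, $\nu_i\le2$ and $1\le\sum_i\nu_i\le1+n\zeta$.

We compare $\Phi$ with $\ln\sum_ie^{v^{(i)}}$. Outside the null set where some $\nu_i$ equals $\zeta$, both Hessians have quadratic forms of the type
\[
w\mapsto\min_{c\in\R}\sum_i\lambda_i(w^{(i)}-c)^2 .
\]
For $\Phi$ the weights are $\lambda_i=\nu_i$ if $\nu_i>\zeta$, and $\lambda_i=0$ otherwise. For the other function they are $\lambda_i=\nu_i/\sum_l\nu_l$. The two weight vectors differ by at most $2n\zeta$ in $\|\cdot\|_1$. Both minima are attained between the smallest and the largest component of $w$, where $(w^{(i)}-c)^2\le2\|w\|_2^2$. So the Hessians differ by at most $4n\zeta$ in norm.

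Let $p_0=0$ and $\kappa=4n\zeta/\beta$. There is one consumer, with a single nest of parameter $\beta$ and with utilities $a\ge0$ to be chosen below. Its surplus is $E_1(p)=\beta\ln\sum_ie^{(a^{(i)}-p^{(i)})/\beta}$. There is one supplier, with the profit
\[
\pi(p)=f(p)+\kappa\|p\|_2^2-E_1(p),\qquad\text{where}\quad
f(p)=\beta\,\Phi\Big(\frac{a-p}\beta\Big)+\frac{\ip{e_n}p}n .
\]
The gradient of $\pi$ is Lipschitz, and $\kappa I\preceq\nabla^2\pi\preceq3\kappa I$ almost everywhere. So $\pi$ is an admissible profit with $\Gamma=1/(6\kappa)$, and $\Theta_t\le1/\beta+6n\kappa\le2/\beta$. We have $TER=f+\kappa\|\cdot\|_2^2$. Taking $q=e_n/n$ in the definition of $\Phi$ shows that $a$ minimizes $f$. Consequently, $TER(p^\star)\le f(a)+\kappa\|a\|_2^2$ and $\|p^\star\|_2\le\|a\|_2$.

When $p_s$ is announced, $s=1,\dots,r$, we select a cheapest product $i_s$ among those not selected before, and set $a^{(i_s)}=(2r-s)\beta\Lambda$. The $r$ products which are never selected get utility zero. At the price $p_s$, every product $i\notin\{i_1,\dots,i_s\}$ has $\nu_i\le e^{-\Lambda}\nu_{i_s}\le\zeta$. Thus $\nabla TER(p_s)$ is determined by the utilities fixed so far, and the construction is consistent. Further, $\|a\|_2\le2r^{3/2}\beta\Lambda=R$. Since $n\ge16$,
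\[
\kappa R^2=\frac{2\Lambda}{n^2}\,\beta\Lambda\le\beta\Lambda\le R,\qquad\text{and so}\qquad G\le2+2\kappa R\le4 .
\]

The values of $\psi$ on $\triangle$ differ by at most $(1+n\zeta)\ln n\le\Lambda$. Taking for $q$ a vertex of $\triangle$, we get
\[
f(p_r)-f(a)\ge\max_i\big(a^{(i)}-p_r^{(i)}\big)-\frac{\ip{e_n}{a-p_r}}n-\beta\Lambda\ge\Big(\frac r2-1\Big)\beta\Lambda .
\]
The last step holds because half of the products were never selected, and their components of $a-p_r$ lie at least $r\beta\Lambda$ below that of $i_r$. As $r\ge8$, we conclude that
\[
F(p_r)\ge\Big(\frac r2-2\Big)\beta\Lambda\ge\frac{r\beta\Lambda}4=\frac R{8\sqrt r}=\frac{R^2}{16\,\beta\Lambda r^2}\ge\frac{\Theta_tR^2}{32\,\Lambda r^2}.\qedhere
\]
\end{proof}

\end{document}
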